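# Fully Trainable Neural PDE Solvers Converge for Generic Nonlinearities, Even When Their Weights Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the function computed by a fully trainable physics-informed neural network (PINN) or Deep Ritz solver converges during training on a generic equation. Neither bounded weights nor over-parameterization is assumed. We consider the exact integral loss $\mathcal J$ with smooth data, and the Ritz energy is assumed coercive in function space. The network, operator and domain are definable in $\mathbb R_{\mathrm{an,exp}}$, which allows tanh networks of every width and depth. "Generic" means that an arbitrarily small random analytic reaction term is added to the equation. Almost surely, on each sublevel set, the computed function changes little along every parameter path with small $\int|\nabla\mathcal J|\,ds$. It therefore converges in measure along the entire gradient flow, from every initialization, with a limit that is finite under a priori bounds. The same holds for explicit and implicit gradient descent under a local step size condition. Under polynomial growth conditions, it holds with high probability for stochastic gradient descent with small decaying steps. We also give problems in which the weights diverge for every realization of the reaction term. The limit is not claimed to be a global minimizer.

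## 1 Introduction

Physics-informed neural networks [1] and the Deep Ritz method [2] solve a partial differential equation by minimizing an integral loss over the weights $\theta$ of a network $u_\theta$. The first question about such a solver is whether it settles on an answer at all.

Zhao and Luo [3] answered this question for random feature models and a wide class of nonlinear PDEs. Linear independence of the frozen neurons makes the loss coercive, and the Łojasiewicz inequality then gives convergence of the weights. They left two cases open. With trainable inner layers, they could not exclude weights escaping to infinity, even for one hidden layer. For stochastic gradient descent (SGD), they could not quantify the probability of convergence.

Escape does occur, so a theory for fully trainable networks has to concern $u_\theta$ itself. This raises two difficulties. The Łojasiewicz inequality is local and says nothing at infinity. Moreover, the map $\theta\mapsto u_\theta$ has no uniform modulus of continuity there. A very short excursion in parameter space, costing almost no loss, could change the function by a fixed amount, and this could happen infinitely often.

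We show that for a generic equation such excursions do not exist. Our contributions are the following. The first two hold for definable solvers (Assumption 1) and almost every reaction term (1).

(i) On each sublevel set of the loss, the action $\int|\nabla\mathcal J|\,ds$ of an arbitrary path controls the change of the computed function along it (Theorem 1). The estimate is uniform over the unbounded parameter space.

(ii) The computed function converges in measure along the whole gradient flow. It also converges for explicit and implicit gradient descent with locally small steps, and with high probability for SGD under growth and step size conditions (Theorem 2). No subsequence or time average is taken.

(iii) For two-layer tanh PINNs of every width on domains with two flat boundary pieces, there are data for which the weights diverge from an open set of initializations, whichever small reaction term is drawn (Proposition 2). Hence (ii) does not come from restored coercivity.

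Section 2 discusses earlier work. Section 3 gives the setting and the supporting results. Section 4 states the convergence theorems and proves the main estimate. Section 5 concludes, and the appendices contain the remaining proofs.

## 2 Related works

**Convergence of neural PDE solvers.** The nonlinear results of [3] keep the inner weights fixed. Sirignano, Spiliopoulos and Cohen [4] prove convergence to the solution for a class of semilinear equations as width and training time tend to infinity. We keep the architecture fixed and do not require the PDE to be well posed. In return, we do not identify the limit with a solution.

**Diverging weights.** Zuazua [5] and Fernández [6] show that states can converge while weights escape, and [6] proves that nonattainment of the minimum can persist under perturbation of the target. Their state convergence results concern minimizing or near-minimizing sequences, not arbitrary training runs. Kranz, Gallon, Dereich and Jentzen [7] show that a diverging gradient flow of a definable loss approaches an asymptotic critical value.

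**Łojasiewicz theory and its extensions.** The classical convergence theorems need bounded iterates [8, 9, 10]. For definable potentials, Do, Jentzen and Kuckuck [11] prove convergence of the direction $\theta/|\theta|$, which does not determine the function. Non-oscillation theorems for analytic and definable potentials have appeared recently [12, 13]. These need no genericity, but they concern continuous-time trajectories of a potential that is itself tame. Integrals of subanalytic functions are definable [14]. That result does not cover tanh networks or merely smooth data, and we do not assume that the loss is definable.

**Genericity and parametrization.** Genericity in the reaction term is a standard hypothesis for reaction–diffusion equations [15]. Our use of Sard's theorem is related to its version at infinity [16] and to generic convergence for horizontal gradients [17]. We rely on the cellular Yomdin–Gromov theorem of Binyamini and Novikov [18]. Lemma 3 adapts Rosenlicht's idea of asymptotic integration in Hardy fields of finite rank [19].

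## 3 Mathematical setup and general supporting results

### 3.1 Problem setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. Fix $\Gamma\subset\partial\Omega$, $f,g\in C^\infty(\mathbb R^d)$, $\lambda\ge0$ and $\varepsilon>0$. Time, if present, is one of the coordinates. Give $\Xi=[-1,1]^{\mathbb N^{d+1}}$ the product of uniform probability measures. For $\xi\in\Xi$, put

$$H_\xi(x,v)=\varepsilon\sum_{\alpha\in\mathbb N^{d+1}}\frac{\xi_\alpha}{\alpha!}\,(x,v)^\alpha .\tag{1}$$

This function is entire, and all its derivatives are $O(\varepsilon)$ on bounded sets, uniformly in $\xi$. We consider the problem

$$\mathcal Lu+H_\xi(x,\tanh u)=f\ \text{ in }\Omega,\qquad \mathcal Bu=g\ \text{ on }\Gamma .$$

Let $u_\theta$ be a network with trainable parameters $\theta\in\mathbb R^P$. Its *state* is $v_\theta=\tanh u_\theta$. The PINN loss is

$$\mathcal J_\xi(\theta)=\int_\Omega\big(\mathcal Lu_\theta+H_\xi(x,v_\theta)-f\big)^2dx+\lambda\int_\Gamma(\mathcal Bu_\theta-g)^2dS .\tag{2}$$

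For the Deep Ritz method, the same term is added to the energy density:

$$\mathcal J_\xi(\theta)=\int_\Omega\big(W(x,u_\theta,\nabla u_\theta)+H_\xi(x,v_\theta)-fu_\theta\big)dx+\lambda\int_\Gamma(\mathcal Bu_\theta-g)^2dS .\tag{3}$$

The boundary term is omitted if $\lambda=0$.

Throughout, *definable* means definable in $\mathbb R_{\mathrm{an,exp}}$, the real field with the exponential and all restricted analytic functions. This structure is o-minimal [21]. We use cell decomposition, monotonicity, uniform finiteness and dimension theory as presented in [20].

**Assumption 1 (Definable solver).**

(i) The sets $\Omega,\Gamma$ are definable. So are $u_\theta(x)$, $\mathcal Bu_\theta(x)$, and $\mathcal Lu_\theta(x)$ or $W(x,u_\theta,\nabla u_\theta)$, as functions of $(\theta,x)$.

(ii) For each $\theta$, the functions $(\mathcal Bu_\theta)^2$ and $(\mathcal Lu_\theta)^2$, respectively $W$ and $u_\theta$, are integrable. The value $u_\theta(x)$ is continuous in $\theta$, and $\mathcal J_\xi\in C^1(\mathbb R^P)$ for all $\xi$.

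(iii) For (3), the quantity $\int_\Omega(|W|+|u_\theta|)+\lambda\int_\Gamma|\mathcal Bu_\theta|^2$ is bounded on each sublevel set of $\mathcal J_0$.

In particular, $\mathcal J_\xi$ is bounded below.

**Remark 1 (Examples).** The assumption allows networks of any width and depth with tanh, sigmoid, arctan or softplus activation. The domain may be a ball, a polytope, or the product of one with a time interval. In (2), $\mathcal L$ may be any polynomial in $u$ and its derivatives with coefficients analytic near $\overline\Omega$. This includes the Burgers, Allen–Cahn and Fisher–KPP operators tested in [3]. Condition (iii) holds on these domains if $W\ge c|\nabla u|^2-C$ with $c>0$ and there is a Dirichlet penalty on $\partial\Omega$.

### 3.2 General supporting results

Our substitute for definability of the loss is a factorization. An integral is a smooth function of a bounded definable map, even if its integrand is unbounded.

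**Proposition 1 (Factorization of integrals).** *Let $Q$ be a closed cube. Let $A:\mathbb R^P\times(0,1)^k\to\mathbb R$ and $X:\mathbb R^P\times(0,1)^k\to Q$ be definable, with $A(\theta,\cdot)$ integrable for every $\theta$. Given $M$ and $r$, there exist*

- *a definable set $\Theta\supset\{\theta:\int|A|\le M\}$ on which $\int|A|$ is bounded,*
- *a definable map $\Pi:\Theta\to[0,1]^n$, for some $n$, and*
- *a bounded linear map $T:C^r(Q)\to C^r([0,1]^n)$,*

*such that for all $G\in C^r(Q)$ and $\theta\in\Theta$,*

$$\int A(\theta,x)\,G(X(\theta,x))\,dx=(TG)(\Pi(\theta)).$$

The proof is in Appendix A. The next two lemmas are proved in Appendix B.

**Lemma 1 (Compactified loss).** *Under Assumption 1, for all $M$ and $r\ge1$ there are a definable set $\Theta$ and a definable map $\Pi:\Theta\to[0,1]^n$, both independent of $\xi$, with the following properties. Write $Z=\overline{\Pi(\Theta)}$.*

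*(i) For every $\xi$, we have $\{\mathcal J_\xi\le M\}\subset\Theta$ and $\mathcal J_\xi=F_\xi\circ\Pi$ on $\Theta$, where $F_\xi\in C^r([0,1]^n)$. The map $\xi\mapsto F_\xi$ is continuous, and it is a polynomial of degree at most two in any finite set of coordinates.*

*(ii) There is a continuous map $V:Z\to L^1(\Omega)$ with $v_\theta=V(\Pi(\theta))$ on $\Theta$.*

*(iii) For almost every $\xi$ and every $z\in Z$, there is $\rho_z\in L^1(\Omega)$, nonzero almost everywhere, such that for all $\alpha$,*

$$\partial_{\xi_\alpha}F_\xi(z)=\frac{\varepsilon}{\alpha!}\int_\Omega\rho_z(x)\,\big(x,V(z)(x)\big)^\alpha dx .$$

**Lemma 2 (Linear independence).** *For $k\in\mathbb N$, let $v^k:\Omega\to[-1,1]$ be pairwise distinct in $L^1(\Omega)$, and let $\rho^k\in L^1(\Omega)$ be nonzero almost everywhere. Then the sequences $\big(\int\rho^k(x)\,(x,v^k(x))^\alpha dx\big)_\alpha$ span an infinite-dimensional space.*

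## 4 Convergence for fully trainable networks

### 4.1 Main results

The *action* of a rectifiable path $\gamma$ in $\mathbb R^P$ is

$$\mathcal A(\gamma)=\int_\gamma|\nabla\mathcal J_\xi|\,ds .$$

It bounds the variation of the loss along $\gamma$. Along gradient flow it equals the decrease of the loss.

**Theorem 1 (Action controls the state).** *Under Assumption 1, the following holds for almost every $\xi$. For every $M$ and $\delta>0$ there is $\kappa>0$ such that every rectifiable path $\gamma$ from $\theta$ to $\theta'$ in $\{\mathcal J_\xi\le M\}$ satisfies*

$$\mathcal A(\gamma)\le\kappa\quad\Longrightarrow\quad\|v_\theta-v_{\theta'}\|_{L^1(\Omega)}\le\delta .$$

Say that a training run *converges in state* if $v_\theta$ converges in $L^1(\Omega)$ along the entire run. Equivalently, $u_\theta$ converges in measure to a function with values in $[-\infty,\infty]$.

**Theorem 2 (Convergence without bounded weights).** *Let Assumption 1 hold, let $\xi$ be as in Theorem 1, and write $\mathcal J=\mathcal J_\xi$. Fix any initialization.*

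*(a) Every gradient flow trajectory $\theta'=-\nabla\mathcal J(\theta)$ converges in state. The number of disjoint time intervals over which the state changes by more than $\delta$ is bounded uniformly over initializations with loss at most $M$.*

*(b) Explicit and implicit gradient descent,*

$$\theta^{k+1}=\theta^k-\eta_k\nabla\mathcal J(\theta^k)\qquad\text{and}\qquad\theta^{k+1}=\theta^k-\eta_k\nabla\mathcal J(\theta^{k+1}),$$

*converge in state if $\eta_k>0$ and $\nabla\mathcal J$ is $1/(2\eta_k)$-Lipschitz on the segment $[\theta^k,\theta^{k+1}]$ for every $k$.*

*(c) Let $\theta^{k+1}=\theta^k-\eta k^{-\sigma}G_k$ for $k\ge1$, where $G_k$ has conditional mean $\nabla\mathcal J(\theta^k)$ given the past. Suppose that $\mathcal J\in C^2$ and that, for some $K$ and $q\ge1$,*

$$|G_k|\le K(1+|\theta^k|)^q,\qquad\|\nabla^2\mathcal J(\theta)\|+\sup_x|\nabla_\theta u_\theta(x)|\le K(1+|\theta|)^q .$$

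*If $1-\frac1{20q}\le\sigma\le1$ and $\eta>0$ is small enough, then with probability at least $1-Ce^{-c/\eta^2}$ the loss stays bounded and the run converges in state. The constants $C,c>0$ and the threshold for $\eta$ depend on the problem and on $\theta^1$.*

The bounds in (c) hold for tanh networks and polynomial operators when fresh collocation points are drawn uniformly at each step.

*Proof of (a) and (b).* By Theorem 1, the state is Cauchy along any path of finite action, since the loss is bounded on such a path and the action of its tails tends to zero.

In (a), the bound $|\theta(t)-\theta(0)|^2\le t\,(\mathcal J(\theta(0))-\inf\mathcal J)$ gives global existence. The total action is at most $M-\inf\mathcal J$, and each of the intervals uses more than $\kappa$ of it.

In (b), let $G=(\theta^k-\theta^{k+1})/\eta_k$. This is the gradient at one endpoint of the segment, so $|\nabla\mathcal J-G|\le|G|/2$ on the segment. The loss therefore decreases along it at a rate of at least $|G|/2\ge|\nabla\mathcal J|/3$ per unit length. This is the angle condition of [9]. The polygon through the iterates has action at most three times the total decrease of the loss. ∎

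Part (c) is proved in Appendix D.

**Corollary 1 (Convergence in norm).** *Suppose also that $\Omega$ is Lipschitz and that $\{u_\theta:\mathcal J_\xi(\theta)\le M\}$ is bounded in $H^1(\Omega)$ for every $M$. Then, whenever Theorem 2 gives convergence, $u_\theta$ converges strongly in $L^2(\Omega)$ and weakly in $H^1(\Omega)$.*

*Proof.* Rellich's theorem gives precompactness in $L^2$, and convergence in measure identifies every limit point. ∎

The bound holds for the Ritz energies in Remark 1. It also holds for the two operator classes of [3],

$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)+q(x)u+h(u),\qquad-\operatorname{div}((1+u^2)\nabla u)+q(x)u+h(u),$$

when $p\ge2$, $q\ge0$, $h(u)u\ge0$, and the ansatz vanishes on $\partial\Omega$. This follows by testing $\mathcal Lu$ against $u$. Assumption 1 holds for these operators with smooth definable coefficients and ansatz, provided $p=2$ or $p>3$.

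Unlike weight decay, the term $H_\xi$ does not confine the weights.

**Proposition 2 (Divergence persists).** *Consider (2) with $u_\theta=\sum_{k=1}^ma_k\tanh(w_k\cdot x+b_k)$, $m\ge1$, $\lambda>0$ and $\mathcal Bu=u$. Let $\mathcal Lu$ be a smooth function of $x$ and finitely many derivatives of $u$. Suppose that $\Gamma$ contains nonempty relatively open subsets of two distinct hyperplanes. Then there are smooth $f,g$ and a nonempty open set of initializations from which gradient flow satisfies $|\theta(t)|\to\infty$, for all small $\varepsilon$ and every $\xi$.*

The proof is in Appendix E.

**Remark 2 (A generic source is not enough for Theorem 1).** Take $\varepsilon=\lambda=0$ and $\mathcal Lu=u$. Let $e_1,e_2$ be polynomials that are orthonormal in $L^2(\Omega)$, and set

$$u_\theta=(\theta_1+\cos\phi)e_1+(\theta_2+\sin\phi)e_2,\qquad\phi=\tanh(\theta_3\theta_4).$$

For any $f$, fix $\theta_i=\langle f,e_i\rangle$ for $i=1,2$ and $\theta_4=R$. Move $\theta_3$ from $0$ to $1/R$. The loss is constant, the action is $2/R$, and the state changes by an amount independent of $R$.

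### 4.2 Critical states at a given scale

To compare many length scales at once, we use an ultrapower of $\mathbb R$ over a nonprincipal ultrafilter on $\mathbb N$ [23]. A hyperreal object is a sequence modulo the ultrafilter. We write $\operatorname{st}$ for the limit along the ultrafilter, and $a\approx b$ when $a-b$ is infinitesimal. We use transfer and *saturation*: a decreasing sequence of nonempty internal sets has nonempty intersection. Stars on extended sets and maps are omitted.

Fix $M\in\mathbb N$ and apply Lemma 1 with $r=P^2+4P+2$. Partition $\Theta$ into finitely many definable $C^1$ manifolds, called strata, on which $\Pi$ is $C^1$. For $\zeta\in\mathbb R^n$, let $\Delta(\theta,\zeta)$ be the norm of the differential of $\zeta\cdot\Pi$ along the stratum through $\theta$. This function is definable, and

$$\Delta\big(\theta,\nabla F_\xi(\Pi(\theta))\big)\le|\nabla\mathcal J_\xi(\theta)| .\tag{4}$$

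**Definition 1 (Critical states).** Let $\theta_0$ and $\ell>0$ be hyperreal. A point $z\in Z$ is *critical at scale $\ell$ around $\theta_0$* if there are hyperreal $\theta\in\Theta$ and $\zeta$ with

$$|\theta-\theta_0|\le\ell,\qquad\Pi(\theta)\approx z,\qquad\zeta\approx\nabla F_\xi(z),\qquad\ell\,\Delta(\theta,\zeta)\approx0 .$$

For $c\in\mathbb R$, let $C_c(\theta_0,\ell)$ be the set of states $V(z)$ of such points with $F_\xi(z)=c$.

Directly from the definition,

$$C_c(\theta_0,\ell)\subset C_c(\theta_0',\ell')\quad\text{if }|\theta_0-\theta_0'|+\ell\le\ell'\le2\ell .\tag{5}$$

Next we single out countably many scales determined by the center. Let $O\subset\mathbb R^{2n}$ be a finite union of open balls with rational centers and radii, and let $\delta>0$ be rational. Write $D_{O,\delta}(\theta_0,\ell)$ for the statement

$$\ell\,\Delta(\theta,\zeta)\ge\delta\quad\text{whenever }\theta\in\Theta,\ |\theta-\theta_0|\le\ell\text{ and }(\Pi(\theta),\zeta)\in O .$$

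Put

$$\ell_{O,\delta}(\theta_0)=\inf\{\ell>0:D_{O,\delta}(\theta_0,\ell)\}$$

if this infimum lies in $(0,\infty)$, and $\ell_{O,\delta}(\theta_0)=1$ otherwise. These functions are definable, countable in number, and independent of $\xi$.

**Proposition 3 (Finitely many critical states).** *For almost every $\xi$, every $c\in\mathbb R$, and all hyperreal $\theta_0$ and $\ell>0$, the set*

$$C_c(\theta_0,\ell)\ \cup\ \bigcup_{O,\delta}C_c\big(\theta_0,\ell_{O,\delta}(\theta_0)\big)$$

*is finite.*

The proof, in Appendix C, counts parameters. The triple $(\theta_0,\ell,c)$ supplies $P+2$ of them, whereas infinitely many critical states would impose infinitely many independent conditions on $\xi$. The scales $\ell_{O,\delta}(\theta_0)$ supply no further parameters, which is the reason for introducing them.

### 4.3 Proof of Theorem 1

Take $\xi$ for which Proposition 3 holds for every $M\in\mathbb N$. Suppose the theorem fails for some $M$. Then there is a sequence of paths in $\{\mathcal J_\xi\le M\}$ whose actions tend to zero and whose endpoint states stay a fixed distance apart.

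This sequence defines an internal path $\gamma:[0,L]\to\Theta$, parametrized by arc length, with $\mathcal A(\gamma)\approx0$. Along it, $\mathcal J_\xi\approx c$ for one real number $c$. Write $C=C_c$. For an internal closed interval $I\subset[0,L]$, put

$$\mathcal V(I)=\{V(\operatorname{st}\Pi(\gamma(s))):s\in I\}.$$

By saturation and continuity of $V$, this is a compact subset of $L^1(\Omega)$. Call $I$ *active* if $\mathcal V(I)$ has more than one point. The interval $[0,L]$ is active.

**Step 1: every interval contains a critical state.** Let $|I|>0$ and $s_0\in I$. At a point $s\in I$ minimizing $|\nabla\mathcal J_\xi(\gamma(s))|$, we have $|I|\,|\nabla\mathcal J_\xi(\gamma(s))|\le\mathcal A(\gamma)\approx0$. Also $|\gamma(s)-\gamma(s_0)|\le|I|$. By (4),

$$C(\gamma(s_0),|I|)\cap\mathcal V(I)\ne\varnothing .\tag{6}$$

**Step 2: active intervals can avoid finite sets.** Let $I$ be active and let $S\subset L^1(\Omega)$ be finite. Choose $s_1,s_2\in I$ whose limiting states $v_1,v_2$ differ. Choose real numbers $0<\beta_1<\beta_2<\|v_1-v_2\|_{L^1}$ such that $[\beta_1,\beta_2]$ contains no number $\|v-v_1\|_{L^1}$ with $v\in S$.

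The function $s\mapsto\|v_{\gamma(s)}-v_1\|_{L^1}$ is internally continuous. It therefore maps some closed subinterval $I'\subset I$ onto $[\beta_1,\beta_2]$. This $I'$ is active, and $\mathcal V(I')\cap S=\varnothing$.

**Step 3: choice of a center.** Set $I_1=[0,L]$. Given an active interval $I_j$, the set

$$S_j=C(\gamma(\min I_j),2|I_j|)$$

is finite by Proposition 3. Use Step 2 to choose an active $I_{j+1}\subset I_j$ with $\mathcal V(I_{j+1})\cap S_j=\varnothing$.

By saturation there is $s_0\in\bigcap_jI_j$. Put $\theta_0=\gamma(s_0)$. By (5),

$$C(\theta_0,|I_j|)\cap\mathcal V(I_{j+1})=\varnothing\quad\text{for every }j.\tag{7}$$

**Step 4: replacing $|I_j|$ by a scale determined by the center.** Fix $j$ and consider the compact set

$$K=\{(z,\nabla F_\xi(z)):z\in Z,\ F_\xi(z)=c,\ V(z)\in\mathcal V(I_{j+1})\}.$$

For each $m\ge1$, choose a finite union $O_m\supset K$ of rational balls lying within distance $1/m$ of $K$.

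If $D_{O_m,1/m}(\theta_0,|I_j|)$ failed for every $m$, saturation would give $\theta\in\Theta$ and $\zeta$ such that $|\theta-\theta_0|\le|I_j|$, $|I_j|\Delta(\theta,\zeta)\approx0$, and $(\Pi(\theta),\zeta)$ is infinitely close to $K$. This contradicts (7). So $D_{O,\delta}(\theta_0,|I_j|)$ holds for some $O\supset K$ and some $\delta$. Since $O$ is open, for every hyperreal $\ell>0$,

$$D_{O,\delta}(\theta_0,\ell)\quad\Longrightarrow\quad C(\theta_0,\ell)\cap\mathcal V(I_{j+1})=\varnothing .\tag{8}$$

If $0<\ell\le|I_{j+1}|$, then $I_{j+1}$ has a subinterval of length $\ell$ containing $s_0$. By (6) and (8), $D_{O,\delta}(\theta_0,\ell)$ fails. Hence $\ell_j:=\ell_{O,\delta}(\theta_0)$ satisfies

$$|I_{j+1}|\le\ell_j\le|I_j| .$$

Some $\ell\in[\ell_j,2\ell_j]$ satisfies $D_{O,\delta}(\theta_0,\ell)$. By (5) and (8), $C(\theta_0,\ell_j)$ misses $\mathcal V(I_{j+1})$. On the other hand, apply (6) to a subinterval of $I_j$ of length $\ell_j$ containing $s_0$. It shows that $C(\theta_0,\ell_j)$ meets $\mathcal V(I_j)$. Thus there is a state

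$$v^j\in C(\theta_0,\ell_j)\cap\big(\mathcal V(I_j)\setminus\mathcal V(I_{j+1})\big).$$

The sets $\mathcal V(I_j)$ are nested, so the states $v^j$ are pairwise distinct. They all lie in $\bigcup_{O,\delta}C(\theta_0,\ell_{O,\delta}(\theta_0))$, contradicting Proposition 3. ∎

## 5 Conclusion

For a generic reaction term, a definable neural PDE solver cannot change its output without spending action. This gives convergence along entire training runs at every fixed width and depth, including runs whose weights diverge. For generic equations, it answers the question on trainable inner layers raised in [3]. It also bounds the failure probability of SGD under the conditions of Theorem 2(c).

Several questions remain open. Our theorems say nothing about one prescribed reaction term, such as $H=0$. They give no convergence rate, and they do not show that the limit solves the PDE. They also do not cover losses on a fixed finite sample, or implicit steps that violate the condition in Theorem 2(b).

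## A Proof of Proposition 1

We use three published results.

**(F1) Cellular parametrization [18].** Let $S\subset(0,1)^l$ and a bounded map $G:S\to\mathbb R^n$ be definable, and let $r\ge1$. Then $S$ is covered by the images of finitely many definable $C^r$ charts $\chi:Q\to S$ with the following properties.

- $Q$ is a product of $l$ factors, each equal to $(0,1)$ or $\{0\}$.
- $\chi_i$ depends only on $s_1,\dots,s_i$ and is strictly increasing in $s_i$.
- $\chi$ and $G\circ\chi$ are $C^r$, with bounded derivatives up to order $r$.

Since $Q$ is convex, $\chi$ and $G\circ\chi$ extend to $C^{r-1}$ maps on $\overline Q$. Unbounded coordinates are handled by first mapping them into $(0,1)$ with a semialgebraic homeomorphism.

**(F2) Terms [21].** Every definable function is given piecewise by finitely many terms built from the ring operations, restricted analytic functions, $\exp$ and $\log$.

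**(F3) Valuation inequality [21, 22].** Let $\mathbb R\subset K\subset K'$ be models of the theory of $\mathbb R_{\mathrm{an}}$. Suppose that $K'$ is the $\mathbb R_{\mathrm{an}}$-definable closure of $K$ and $m$ further elements. Let $\operatorname{val}$ be the valuation whose ring is the convex hull of $\mathbb R$. Then $\operatorname{val}(K'^\times)/\operatorname{val}(K^\times)$ has dimension at most $m$ over $\mathbb Q$.

### A.1 Approximate primitives

**Lemma 3.** *Let $h:\mathbb R^l\times(0,1)\to(0,\infty)$ be definable. There are a definable function $U$ and a constant $C$ such that, for every $y$,*

$$C^{-1}h(y,x)\le\partial_xU(y,x)\le Ch(y,x)$$

*for all but finitely many $x$.*

*Proof.* For definable $U$ and $C\in\mathbb N$, consider the set of $(y,x)$ where these inequalities hold. If finitely many such sets cover $\mathbb R^l\times(0,1)$ up to a definable set with finite fibers over $y$, gluing the corresponding functions proves the lemma.

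Otherwise, the compactness theorem gives a point $(y,x)$ in an elementary extension that lies in none of these sets and in no definable set with finite fibers. Let $K$ be the definable closure of $\mathbb R\cup\{y\}$. Then $x\notin K$.

Any $K$-definable property of $x$ holds on an interval around $x$ with endpoints in $K\cup\{\pm\infty\}$. The values at $x$ of the $K$-definable functions therefore form a differential field $\mathcal H$, which contains $h$. Write $a\asymp b$ if $|a/b|$ lies between two positive real numbers. By the choice of $(y,x)$,

$$\text{no }U\in\mathcal H\text{ satisfies }U'\asymp h.\tag{9}$$

Starting from $t_0=x$, define

$$h_j=h/|t_j'|,\qquad t_{j+1}=\log h_j,\qquad q_j=t_j'/t_{j+1}' .$$

Suppose that $t_j\notin K$. By the exchange property, every element of $\mathcal H$ is a $K$-definable function of $t_j$. Let a dot denote $d/dt_j$. Then (9) says that no $U$ satisfies $\dot U\asymp h_j$.

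Testing $U=at_j$ shows that $h_j\not\asymp a$ for every $a\in K^\times$. Thus $t_{j+1}\notin K+O(1)$, and the recursion continues. Moreover $q_j=h_j/\dot h_j$, so

$$\frac{d}{dt_j}(h_jq_j)=h_j(1+\dot q_j).$$

Hence $1+\dot q_j$ is infinite or infinitesimal.

Suppose it is infinite. On a $K$-definable interval around $t_j$, the function $q_j$ is $C^1$ and nonzero, with $|\dot q_j|>2$. The endpoint $e$ toward which $|q_j|$ decreases belongs to $K$, and $|q_j|\ge2|t_j-e|$. Then $U=h_j\,(t_j-e)$ satisfies

$$\dot U=h_j\big(1+(t_j-e)/q_j\big)\asymp h_j,$$

a contradiction.

Therefore $\frac12<|\dot q_j|<\frac32$ on such an interval. Define $e$ in the same way, and let $q_j(e)$ be the one-sided limit. Put

$$z_j=|q_j(e)|+|t_j-e|=|t_j-c_j|,\qquad\text{where }c_j\in K .$$

Then $\frac12\le|q_j|/z_j\le\frac32$ throughout the interval. Since $dt_{j+1}/dt_j=1/q_j$, we get $t_{j+1}=\beta_j(\log z_j)$ for a $K$-definable function $\beta_j$ with bi-Lipschitz constant $2$. Extend $\beta_j$ with slope $\pm1$ to a bijection of the line. With $d_j=\beta_j^{-1}(c_{j+1})\in K$, we obtain for all $j$

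$$\log z_j\notin K+O(1),\qquad z_{j+1}\asymp\log z_j-d_j .\tag{10}$$

By (10), $z_{j+1}$ is infinite and is not comparable under $\asymp$ to an element of $K$. The latter forces $d_j=O(|\log z_j|)$, so $z_{j+1}=O(|\log z_j|)$. In particular, $z_{j+1}/z_j$ is infinitesimal for $j\ge1$.

We claim that the values $\operatorname{val}(z_j)$ are linearly independent over $\mathbb Q$ modulo $\operatorname{val}(K^\times)$. A nontrivial relation would give a finite sum

$$\sum_{j\ge i}n_j(\log z_j-d_j)\in K+O(1),\qquad n_j\in\mathbb Z,\quad n_i\ne0 .$$

Its first term dominates, so the sum is $\asymp z_{i+1}$. As it is infinite, $z_{i+1}$ would be comparable to an element of $K$, which is impossible. This proves the claim.

Now $q_j\asymp z_j$, and every $q_j$ belongs to $K(h,h',h'',\dots)$, because $t_0'=1$ and $t_{j+1}'=h_j'/h_j$. By (F2), $h$ is given by a term near $x$. By the chain rule, all its derivatives are obtained from $K$ and the finitely many subterms by field operations and restricted analytic functions. Hence all $q_j$ lie in one finitely generated extension as in (F3). This contradicts the claim. ∎

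### A.2 Reduction to bounded integrands

**Lemma 4.** *Let $h:\mathbb R^l\times(0,1)^k\to(0,\infty)$ be definable. There are a constant $C$ and definable maps $\hat h(y)>0$, $Y(y,t)\in(0,1)^k$ and $\omega(y,t)\in[C^{-1},C]$ with the following property. Whenever $h(y,\cdot)$ is integrable and $\psi$ is bounded and Borel,*

$$\int\psi(x)h(y,x)\,dx=\hat h(y)\int_{(0,1)^k}\psi(Y(y,t))\,\omega(y,t)\,dt .$$

*Proof.* Let $k=1$ and take $U$ from Lemma 3. For each $y$, the interval $(0,1)$ splits definably into a bounded number of intervals on which $U$ is $C^1$ and the inequalities hold. The function $h(y,\cdot)$ is integrable exactly when $U$ is bounded on each of them. This is a definable condition on $y$.

For such $y$, add constants on these intervals to make $U$ continuous with $U(y,0+)=0$. Put $\hat h=U(y,1-)$, let $Y$ be the inverse of $U/\hat h$, and set $\omega=(h/\partial_xU)\circ Y$. Set $\omega=1$ at the finitely many exceptional points. The formula is then a change of variables. For all other $y$, put $\hat h=\omega=1$ and $Y=t$.

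For $k>1$, apply the case $k=1$ to the last variable, treating the others as parameters. By Fubini's theorem, the inner integral is finite almost everywhere whenever the full integral is finite. The resulting $\hat h$ is comparable to the inner integral wherever that is finite. Apply the induction hypothesis to this $\hat h$, and compose the two changes of variables. ∎

Apply Lemma 4 to $h=1+|A|$. Taking $\psi=1$ shows that $\hat h$ is uniformly comparable to $1+\int|A|$. Let $\Theta=\{\hat h\le C(M+1)\}$. On $\Theta$,

$$\int A\,G(X)\,dx=\int\tilde A\,G(\tilde X)\,dt,\qquad\tilde A=\hat h\,\omega\,(A/h)\circ Y,\quad\tilde X=X\circ Y .$$

Both $\tilde A$ and $\tilde X$ are bounded and definable. After an affine rescaling, the integrand is a $C^r$ function of a definable map into a unit cube, and this function depends linearly and boundedly on $G$. Proposition 1 now follows by applying the next lemma $k$ times.

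### A.3 Integration in one variable

**Lemma 5.** *Let $\Phi:S\times(0,1)\to[0,1]^n$ be definable. For each $r$, there are a definable map $\Phi':S\to[0,1]^{n'}$ and a bounded linear map $T:C^r([0,1]^n)\to C^r([0,1]^{n'})$ such that*

$$\int_0^1F(\Phi(y,x))\,dx=(TF)(\Phi'(y)).$$

*Proof.* Apply (F1) to $\Phi$ with order $r+2$. The charts have the form $\chi_a(s,t)=(b_a(s),x_a(s,t))$, with $b_a$ injective. Discard the charts whose last factor is $\{0\}$. They cover only finitely many points in each fiber.

Fix $y\in S$. If $y$ lies in the image of $b_a$, put $s_a=b_a^{-1}(y)$. The images of the increasing maps $x_a(s_a,\cdot)$ are intervals covering $(0,1)$ up to finitely many points. Remove from each interval those of smaller index. Up to finitely many points, what remains is a union of a bounded number of intervals. Their preimages $(t^-_{a,i},t^+_{a,i})$ depend definably on $y$. Set all unused variables equal to zero. Then

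$$\int_0^1F(\Phi(y,x))\,dx=\sum_{a,i}\int_{t^-_{a,i}}^{t^+_{a,i}}F\big(\Phi\circ\chi_a(s_a,t)\big)\,\partial_tx_a(s_a,t)\,dt .$$

The maps $\Phi\circ\chi_a$ and $\partial_tx_a$ extend to $C^r$ maps on closed cubes. Hence the right-hand side is a $C^r$ function of $(s_a,t^\pm_{a,i})_{a,i}$ on a closed cube, and it depends linearly and boundedly on $F$. Let $\Phi'(y)$ be the list of these variables. ∎

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

**Part (i).** Up to null sets, $\Gamma$ is a finite union of definable $C^1$ graphs. It has finite area and a definable area element. After expanding the squares, both losses are therefore finite sums of integrals of the form in Proposition 1, plus a constant.

For the interior part of (2), take $X=(x,v_\theta)$ and

$$(A,G)=\big((\mathcal Lu_\theta)^2,\,1\big),\qquad\big(\mathcal Lu_\theta,\,2(H_\xi-f)\big),\qquad\big(1,\,(H_\xi-f)^2\big).$$

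For (3), take $(A,G)=(W,1)$, $(u_\theta,-f)$ and $(1,H_\xi)$. Here $A$ is extended by zero to a cube containing $\Omega$. The boundary terms are treated in the same way.

Each $\int|A|$ is bounded on $\{\mathcal J_\xi\le M\}$, uniformly in $\xi$. Intersect the resulting sets $\Theta$ and concatenate the maps $\Pi$. This proves (i). In the PINN case, $\mathcal Lu_\theta$ is bounded in $L^2$ on $\Theta$.

**Part (ii).** A bounded definable family of functions on $\Omega$ is precompact in $L^1$. Indeed, extend the functions by zero. On each line parallel to an axis, each function is monotone on a uniformly bounded number of pieces. Translation by $t$ along an axis therefore changes it by $O(|t|)$ in $L^1$, and the Kolmogorov–Riesz theorem applies.

In particular, $\{v_\theta\}$ is precompact. By the construction with $A=1$, every moment $\int x^\beta v_\theta\,dx$ is the composition of $\Pi$ with a continuous function on $[0,1]^n$. If $\Pi(\theta_m)\to z$, then $v_{\theta_m}$ consequently converges to a limit depending only on $z$. This defines the continuous map $V$.

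**Part (iii).** For (3), take $\rho_z=1$. For (2), choose $\theta_m\in\Theta$ with $\Pi(\theta_m)\to z$. Apply the preceding compactness statement to $\arctan\mathcal Lu_\theta$ as well. Along a subsequence, $v_{\theta_m}\to V(z)$ and $\mathcal Lu_{\theta_m}\to a$ almost everywhere.

The $L^2$ bound gives $a\in L^2$ and uniform integrability. Passing to the limit in $\partial_{\xi_\alpha}\mathcal J_\xi(\theta_m)$ yields the stated formula with

$$\rho_z=2\big(a+H_\xi(x,V(z))-f\big).$$

It remains to show that, for almost every $\xi$, no such function vanishes on a set of positive measure.

Let $N=P+1$. For a tuple $\mathbf x$ of $N$ distinct points of $\Omega$, let $Y_{\mathbf x}\subset\mathbb R^{2N}$ be the closure of

$$\{(v_\theta(x_j),\mathcal Lu_\theta(x_j))_{j\le N}:\theta\in\mathbb R^P\}.$$

It is a finite union of $C^1$ manifolds of dimension at most $P$. Let $E$ be the set of pairs $(\xi,\mathbf x)$ for which some $(v_j,a_j)_j\in Y_{\mathbf x}$ satisfies

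$$a_j+H_\xi(x_j,v_j)=f(x_j),\qquad j=1,\dots,N .$$

Definable sets are $\sigma$-compact, so $E$ is $\sigma$-compact.

Fix $\mathbf x$. Choose $N$ monomials in $x$ alone whose matrix of values at $x_1,\dots,x_N$ is invertible, and freeze all other coefficients of $H_\xi$. The equations express the $N$ free coefficients as a smooth function of a point of $Y_{\mathbf x}$. Since $P<N$, these coefficients lie in a null set.

By Fubini's theorem, for almost every $\xi$ the section $E_\xi\subset\Omega^N$ is null. If some $\rho_z$ vanished on a set $B$ of positive measure, almost every point of $B^N$ would belong to $E_\xi$. This is a contradiction. ∎

### B.2 Proof of Lemma 2

Denote the moment sequences by $\nu^k$, and suppose that their span is finite-dimensional. Choose a subspace $\mathcal U$ of least dimension that contains infinitely many of them, and discard the others. Every infinite subfamily now spans $\mathcal U$.

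A linear relation $\sum_kc_k\nu^k=0$ implies, by density of polynomials, that $\sum_kc_k\rho^k(x)v^k(x)^j=0$ almost everywhere for each $j$. Hence

$$\sum_kc_k\rho^k(x)\,\delta_{v^k(x)}=0\quad\text{for almost every }x .$$

Apply this to the countably many relations expressing each $\nu^k$ in a fixed basis chosen from the family. For almost every $x$, we obtain a linear map on $\mathcal U$ that sends $\nu^k$ to the nonzero measure $\rho^k(x)\delta_{v^k(x)}$.

The image is finite-dimensional, so $v^k(x)$ takes only finitely many values as $k$ varies. One value $v$ occurs infinitely often. The corresponding $\nu^k$ span $\mathcal U$, so the image is the line $\mathbb R\delta_v$. Thus all the $v^k$ agree almost everywhere, a contradiction. ∎

## C Proof of Proposition 3

Put $N=P+3$ and $b=(\theta_0,\ell)\in\mathbb R^P\times(0,\infty)$. A *scale function* is either $b\mapsto\ell$ or one of the functions $b\mapsto\ell_{O,\delta}(\theta_0)$. Fix scale functions $\ell_1,\dots,\ell_N$ and strata $\Sigma_1,\dots,\Sigma_N$. Consider the definable set

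$$\mathcal X=\{(b,\omega_1,\dots,\omega_N):|\omega_j|\le1,\ \theta_j:=\theta_0+\ell_j(b)\omega_j\in\Sigma_j\text{ for all }j\}.$$

Apply (F1) with order $r+1$ to the map $(\Pi(\theta_j))_j$ on $\mathcal X$, rescaling the $\omega_j$ affinely. Write the chart coordinates as $s=(s',s'')$, where $s'$ consists of the first $P+1$ coordinates. Then $b$ depends only on $s'$, the first derivatives of the $\omega_j$ are bounded, and each $z_j=\Pi(\theta_j)$ extends to a $C^r$ map on the closed cube.

**The exceptional set.** Fix a chart, a relatively open face $\mathcal F$ of its closed cube (possibly the interior), and distinct multi-indices $\alpha_1,\dots,\alpha_N$. Call $\xi$ *exceptional* if there are $s\in\mathcal F$ and $c\in\mathbb R$ such that

$$F_\xi(z_j(s))=c\quad\text{and}\quad\partial_{s''}(F_\xi\circ z_j)(s)=0\quad\text{for all }j,\qquad\det\big(\partial_{\xi_{\alpha_i}}F_\xi(z_j(s))\big)_{i,j}\ne0 .\tag{11}$$

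The set of exceptional $\xi$ is $\sigma$-compact.

Freeze all coordinates of $\xi$ except $\tau=(\xi_{\alpha_i})_i\in\mathbb R^N$. Where the determinant is nonzero, the equations $F_\xi(z_j(s))=c$ define a $C^r$ manifold in $\mathcal F\times\mathbb R\times\mathbb R^N$. It is locally a graph $\tau=\mathcal T(s,c)$, and its dimension is at most $P+1+NP+1=r$.

At a solution of (11), the derivatives of $\mathcal T$ in the $s''$ directions along $\mathcal F$ vanish. Hence

$$\operatorname{rank}D\mathcal T\le P+2<N .$$

By Sard's theorem, the corresponding values of $\tau$ form a null set. By Fubini's theorem, the exceptional $\xi$ form a null set.

There are only countably many choices of scale functions, strata, charts, faces and multi-indices. Take $\xi$ outside all the exceptional sets, and such that Lemma 1(iii) holds.

**Finiteness.** Suppose that the set in Proposition 3 is infinite for some hyperreal $b$ and real $c$. By Lemma 1(iii) and Lemma 2, there are points $z_1^*,\dots,z_N^*\in Z$ with these properties:

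- $F_\xi(z_j^*)=c$;
- $z_j^*$ is critical around $\theta_0$ at scale $\ell_j(b)$, for some scale function $\ell_j$;
- the sequences $(\partial_{\xi_\alpha}F_\xi(z_j^*))_\alpha$ are linearly independent.

Choose $\alpha_1,\dots,\alpha_N$ giving a nonzero minor. Let $\theta_j,\zeta_j$ be witnesses as in Definition 1. They determine strata $\Sigma_j$ and a hyperreal point of $\mathcal X$. That point is the image of a hyperreal $s$ under one of the charts.

Let $s_i$ be a coordinate of $s''$. Since $b$ does not depend on $s_i$, the vector $\partial_i\theta_j=\ell_j(b)\,\partial_i\omega_j$ is tangent to $\Sigma_j$. Therefore

$$|\zeta_j\cdot\partial_iz_j(s)|\le\ell_j(b)\,\Delta(\theta_j,\zeta_j)\,|\partial_i\omega_j(s)|\approx0 .$$

Taking standard parts shows that $s^*=\operatorname{st}s$ satisfies (11), with $z_j(s^*)=z_j^*$. This contradicts the choice of $\xi$. ∎

## D Proof of Theorem 2(c)

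Put $\beta=1/(20q)$, $\eta_k=\eta k^{-\sigma}$, $g_k=\nabla\mathcal J(\theta^k)$ and $e_k=G_k-g_k$. Then $\eta_k\le\eta k^{\beta-1}\le\eta k^{-19/20}$.

**Growth of the iterates.** Let $R=|\theta^1|+3$, and stop at the first $k$ with $1+|\theta^k|>Rk^\beta$. Before that time,

$$|G_k|+|g_k|\le Ck^{1/20}.$$

For small $\eta$, each step has length at most one, and the Hessian on its segment has norm at most $Ck^{1/20}$. Taylor's theorem gives

$$\mathcal J(\theta^{k+1})\le\mathcal J(\theta^k)-\eta_k|g_k|^2-\eta_k\,g_k\cdot e_k+C\eta^2k^{-7/4}.$$

The stopped martingales $\sum\eta_ke_k$ and $\sum\eta_k\,g_k\cdot e_k$ have increments bounded by $C\eta k^{-17/20}$. By the maximal Azuma–Hoeffding inequality, both stay bounded by one with probability at least $1-Ce^{-c/\eta^2}$. We work on this event.

For small $\eta$ and up to the stopping time,

$$\mathcal J(\theta^k)\le\mathcal J(\theta^1)+2,\qquad\sum_{j<k}\eta_j|g_j|^2\le D:=\mathcal J(\theta^1)+2-\inf\mathcal J .$$

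By the Cauchy–Schwarz inequality,

$$|\theta^k-\theta^1|\le1+(D\eta k^\beta/\beta)^{1/2}.$$

If $\eta\le\beta/D$, this gives $1+|\theta^k|\le Rk^\beta$, so the process never stops.

**A nearby path of finite action.** We use the standard device of subtracting the tail of the noise. The stopped martingale $\sum j^{1/4}\eta_je_j$ has square-summable increment bounds, so it converges almost surely. Summation by parts gives

$$m_k:=\sum_{j\ge k}\eta_je_j=O(k^{-1/4}).$$

The points $\tilde\theta^k=\theta^k-m_k$ satisfy $\tilde\theta^{k+1}=\tilde\theta^k-\eta_kg_k$. The segment joining them lies within $O(k^{-1/4})$ of $\theta^k$, so on it $|\nabla\mathcal J|\le|g_k|+O(k^{-1/5})$. The polygon through these points has action at most

$$\sum_k\eta_k|g_k|\big(|g_k|+O(k^{-1/5})\big)\le2D+O\Big(\sum_k\eta_kk^{-2/5}\Big)<\infty .$$

By Theorem 1, $v_{\tilde\theta^k}$ converges in $L^1$. Finally, the bound on $\nabla_\theta u_\theta$ gives $\|v_{\theta^k}-v_{\tilde\theta^k}\|_{L^1}=O(k^{-1/5})$. ∎

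## E Proof of Proposition 2

We continue the model analytically across a boundary at infinity and place the minimizer beyond that boundary. A related mechanism for colliding kernels appears in [6].

**Extended coordinates.** Use coordinates $\vartheta=((a_k,L_k)_{k<m},L,\tau)$, where $L_k$ and $L$ are affine functions, and put

$$U_\vartheta=\sum_{k<m}a_k\tanh L_k+\frac{\tanh(\sqrt\tau L)}{\sqrt\tau}.$$

The last term equals $L-\tau L^3/3+\cdots$ and is analytic across $\tau=0$. For $\tau>0$, these are smooth coordinates on the networks with $a_m=\tau^{-1/2}>0$.

Let $\vartheta_0$ have $a_k=1$ and $\tau=0$. Choose $L_1,\dots,L_{m-1},L$ so that, on each of the two hyperplanes, their linear parts are nonzero and pairwise distinct up to sign.

We claim that $\vartheta\mapsto U_\vartheta|_\Gamma$ has injective differential at $\vartheta_0$. The image of a tangent vector has the form

$$\sum_{k<m}(\alpha_k\tanh L_k+\mu_k\tanh'L_k)+\mu+\beta L^3,$$

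with $\mu_k,\mu$ affine. If it vanishes on $\Gamma$, it vanishes on both hyperplanes by analyticity. Restrict it to a generic line in either hyperplane and continue it to complex arguments.

The term whose $L_k$ has the steepest slope has a nonreal pole shared by no other term. Its double-pole coefficient must vanish. This forces the real affine function $\mu_k$ to vanish on the line, and the simple pole then gives $\alpha_k=0$. Repeating the argument removes all these terms. Comparing degrees gives $\beta=0$ and $\mu=0$ on the line. Finally, an affine function vanishing on two distinct hyperplanes is zero. This proves the claim.

**Choice of data.** First let $\varepsilon=0$. Take $f=\mathcal LU_{\vartheta_1}$ and $g=U_{\vartheta_1}$ near $\overline\Omega$, and denote the loss in the coordinates $\vartheta$ by $\hat{\mathcal J}$. By the claim, its Hessian is positive definite when $\vartheta=\vartheta_1=\vartheta_0$. It remains positive definite for $\vartheta,\vartheta_1$ in a small closed ball $B$ centered at $\vartheta_0$.

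Choose $\vartheta_1$ with $\tau<0$ and so close to $\vartheta_0$ that $\hat{\mathcal J}(\vartheta_0)<\min_{\partial B}\hat{\mathcal J}$. The only critical point in $B$ is $\vartheta_1$. Thus, for a small open neighborhood $B'\subset B$ of $\vartheta_0$,

$$\sup_{B'}\hat{\mathcal J}<\min_{\partial B}\hat{\mathcal J},\qquad\nabla\hat{\mathcal J}\ne0\ \text{ on }B\cap\{\tau\ge0\}.$$

Both properties persist for small $\varepsilon$, uniformly in $\xi$.

**Divergence.** Start gradient flow for the original weights in $B'\cap\{\tau>0\}$. It exists for all time and cannot reach $\partial B$, so it stays in $B\cap\{\tau>0\}$. In the original coordinates, this set is closed and contains no critical point. Every finite accumulation point of a gradient trajectory is critical. Hence $|\theta(t)|\to\infty$. ∎
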